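# The Price of Pooling: How Much Correctly Labeled Data Can Hurt a Group in Linear Regression with SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Subramonian, Sagun, Chang and Sun bound the excess risk of a group when averaged constant-stepsize SGD is trained on a larger population. We determine how close any such bound can come to the risk that tuned SGD attains on the group's own data. On average, the group supplies $n$ samples and everyone else supplies $M$. All labels follow one linear model with standard Gaussian noise, the features and parameter lie in the unit ball, and the dimension is arbitrary. The *price of pooling* is the worst-case ratio of the group's pooled excess risk to its stand-alone excess risk plus $1/n$.

For optimally tuned SGD, the price is $\Theta(\min\{n^{1/2},M^{2/3}\})$. No deterministic choice of stepsizes, momentum, minibatches or averaging in a single pass improves this order. Thus $n^{3/4}$ correctly labeled outside samples can raise a group's excess risk from order $1/n$ to order $1/\sqrt n$. For the best learner without group labels, allowing unlimited computation, the price is $\Theta(\sqrt n)$ when $n\le M$, and otherwise $\sqrt M$ up to powers of $\log(n+M)$. For centered log-concave populations and a group of small share $p$, the price of SGD is $p^{-2}$ up to logarithms once $n+M\ge p^{-6}$, and every learner without group labels pays $\Omega(p^{-2})$.

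## 1 Introduction

The excess risk of averaged SGD in overparameterized linear regression is well understood when training and test data have the same distribution [2]. With a well-chosen stepsize, SGD adapts to easy problems. If the signal lies along a few dominant features, it can attain risk of order $1/n$ despite many irrelevant ones. Subramonian et al. [1] asked what happens to a *group* when SGD is trained on a whole population. They gave an upper bound in terms of the two eigenspectra, and proposed lower bounds and other variants of SGD as next steps.

The natural target for an improved bound is the risk that the group would get by itself. Consider a clinic that contributes its records to a shared dosing model. If the clinic's patients respond differently from other patients, pooling can clearly hurt them. Suppose instead that one linear model is exactly right for everyone. Every added record is then informative, and one might expect that retuning the stepsize prevents any serious harm.

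We show that the harm can be polynomial in the sample size, and we find its worst-case order.

1. **Gradient methods.** We determine the price of pooling for SGD, up to constants, at every mixing proportion. The lower bound also covers the variants proposed in [1]: tail averaging, learning rate decay and minibatches.
2. **Arbitrary learners.** For a minority group, no learner without group labels improves on the order of SGD's price. When the outside samples are polynomially fewer than the group's, but still polynomially many, a nonlinear learner does.
3. **Log-concave populations.** Here the price stays bounded as the sample grows, but it is polynomial in the inverse of the group's share.

## 2 Related work

**SGD and covariate shift** Zou et al. [2] give bias and variance bounds for averaged SGD without distribution shift. Our estimate (2) of the stand-alone risk is a bounded-feature version of their result. Wu et al. [3] analyze SGD with decaying stepsizes under covariate shift. Liu et al. [4] characterize the minimax risk over an ellipsoid when both covariances are known. Ma et al. [5] analyze ridge regression under a bounded likelihood ratio. Their bound gives the slow rate $n^{-1/2}$ for a group, and we claim no novelty for that rate. Our question is whether a fast rate that a group enjoys at its particular parameter survives pooling.

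**Negative transfer** Yang et al. [6] and Song et al. [7] compute the risk of pooled least squares and pooled minimum-norm interpolation when the dimension is proportional to the sample size. They identify regimes in which extra data hurt. Hanneke and Kpotufe [8] prove limits on adaptive aggregation in multitask classification. To our knowledge, the worst-case size of negative transfer under a shared linear model was not known, either for tuned SGD or for arbitrary learners.

**Fair machine learning** Dwork et al. [9] show that separate models can beat a shared one when a feature has opposite effects in two groups. Example 3 uses this idea, but arranges that a single linear model is still exactly correct, so the obstruction is statistical. Hashimoto et al. [10] study worst-group risk without demographics. Hou and Zhang [11] quantify the cost of group-blindness for classification under fairness constraints.

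## 3 Problem setup

An *instance* consists of a dimension $d$, a parameter $w^*\in\mathbb R^d$, a group distribution $\mathcal D_m$, and a distribution $\mathcal D_{\rm rest}$ for everyone else. Fix integers $n,M\ge4$ and put
$$N=n+M,\qquad p=n/N,\qquad \mathcal D=p\,\mathcal D_m+(1-p)\,\mathcal D_{\rm rest}.$$
Let $H_m,H_{\rm rest},H$ be the corresponding second moment matrices of the features, which we call covariances. The group excess risk of a learned predictor $f$ is
$$\mathcal E_m(f)=\mathbb E\,\big(f(x)-\langle w^*,x\rangle\big)^2,$$
where the expectation is over training and an independent $x\sim\mathcal D_m$. We omit the factor $1/2$ used in [1].

SGD with stepsize $\gamma\in(0,1]$ on $T$ samples computes
$$w_0=0,\qquad w_t=w_{t-1}-\gamma(\langle w_{t-1},x_t\rangle-y_t)x_t,\qquad \bar w_T=\frac1T\sum_{t=0}^{T-1}w_t.$$
Let $\mathcal E_m^{\rm alone}$ be the infimum over $\gamma$ of $\mathcal E_m(\bar w_n)$ when the $n$ samples are IID from $\mathcal D_m$. For a predictor $f$ trained on $N$ IID samples from $\mathcal D$, define
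$$\operatorname{ratio}(f)=\frac{\mathcal E_m(f)}{\mathcal E_m^{\rm alone}+1/n}.$$

We consider three classes of learners.

- **Tuned SGD.** Put $\mathrm{Price}_{\rm SGD}=\sup_{\text{instances}}\inf_\gamma\operatorname{ratio}(\bar w_N)$.

- **One-pass gradient methods.** These compute
$$g_t=\Big(y_t-\Big\langle\sum_{s<t}c_{t,s}g_s,\;x_t\Big\rangle\Big)x_t,\qquad \hat w=\sum_{t\le N}c_tg_t,$$
with arbitrary deterministic real coefficients. This includes all nonadaptive schedules of stepsize, momentum, weight decay, batch size and averaging. Put $\mathrm{Price}_{\rm grad}=\sup_{\text{instances}}\inf_{\text{coefficients}}\operatorname{ratio}(\hat w)$. The coefficients may depend on the whole instance.

- **Blind learners.** A blind learner is any measurable, possibly randomized map from the $N$ pairs $(x_t,y_t)$ to a function $f:\mathbb R^d\to\mathbb R$. It knows $n$ and $M$, but sees no group labels. Put $\mathrm{Price}_{\rm blind}=\inf_{\text{learners}}\sup_{\text{instances}}\operatorname{ratio}(f)$.

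The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only absolute positive constants.

## 4 Main results

All suprema range over instances, of any dimension, that satisfy two assumptions.

**Assumption 1 (Boundedness)** We have $\|w^*\|\le1$, and $\|x\|\le1$ almost surely.

**Assumption 2 (Shared labels)** Under both $\mathcal D_m$ and $\mathcal D_{\rm rest}$, we have $y=\langle w^*,x\rangle+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $x$.

A shared optimum is also needed for Theorem 1 of [1], although it is not assumed there. For example, take $x\equiv1$, $p=\gamma=1/2$ and $w_0=0$, with label $0$ on the group and $1$ elsewhere. That bound is then $O(1/N)$, while $\bar w_N\to1/2$. Our proofs do not use that theorem.

**Theorem 1 (Gradient methods)** For all $n,M\ge4$,
$$\mathrm{Price}_{\rm SGD}\asymp\mathrm{Price}_{\rm grad}\asymp\min\{n^{1/2},M^{2/3}\}.$$
Over instances with $H_mH_{\rm rest}=H_{\rm rest}H_m$, both prices are of order $\min\{n^{1/2},M^{1/4}\}$. The lower bounds are attained on instances with $\mathcal E_m^{\rm alone}\le C/n$.

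**Theorem 2 (Blind learners)** For all $n,M\ge4$,
$$c\sqrt{\min\{n,M\}}\;\le\;\mathrm{Price}_{\rm blind}\;\le\;C\min\big\{\sqrt n,\ \sqrt{M\log N}+\log^2N\big\}.$$
The lower bound holds even if the learner is given the population's feature distribution and the eigenspectra of $H_m$ and $H_{\rm rest}$. Moreover, there is an exponential-time blind learner that satisfies, on every instance,
$$\mathcal E_m\le C\log^2N\cdot\Big(\mathcal E_m^{\rm alone}+\frac1n\Big)+\frac{C\sqrt{M\log N}}{n}.$$

**Theorem 3 (Log-concave populations)** Restrict to instances whose population feature distribution is centered and log-concave. Then
$$\mathrm{Price}_{\rm SGD}\le Cp^{-2}\log^2(e/p).$$
There is an absolute $p_0>0$ such that, if $p\le p_0$ and $N\ge p^{-6}$, all three prices are at least $cp^{-2}$.

We prove these theorems in Section A.

### 4.1 Interpreting the bounds

The hard instances show three ways in which correct data can hurt.

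1. *Outside data make SGD fit features that are irrelevant to the group.* Trained alone, SGD ignores the group's low-variance features. If those features have high variance elsewhere, pooled SGD fits them and passes their estimation noise to the group. For commuting covariances, this costs up to $M^{1/4}$.

2. *Outside data transfer bias to the group.* If the covariances do not commute, a component of $w^*$ that has no effect on the group's labels can affect its predictions until SGD has learned that component. This raises the cost to $M^{2/3}$. The effect cannot appear with the diagonal covariances simulated in [1].

3. *Pooling hides the group's easy problem.* A dominant feature may determine the regression function within each group and be useless in their union. No blind learner can repair this.

One remedy suggested in [1] is to increase the group's share of the data. By Theorem 1, even a share of $1-n^{-1/4}$ does not reduce the order of the worst-case price for gradient methods.

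## 5 Hard instances

Write
$$A=nH_m,\qquad B=MH_{\rm rest},\qquad K=A+B=NH,\qquad \|v\|_A^2=v^\top Av.$$
A linear predictor then has $n\mathcal E_m(\hat w)=\mathbb E\|\hat w-w^*\|_A^2$. Assumption 1 gives $\operatorname{tr}A\le n$ and $\operatorname{tr}B\le M$.

Conversely, any positive semidefinite $A,B$ with these trace bounds can be realized. To obtain a covariance with eigenpairs $(\mu_i,v_i)$, take $x=\sum_i\pm\sqrt{\mu_i}\,v_i$ with independent fair signs. The population then satisfies the fourth moment condition of [1] with $\alpha=3/\min\{p,1-p\}$.

**Example 1 (A chain of two links)** Let $\rho=\lfloor\min\{\sqrt n/2,(M/3)^{2/3}\}\rfloor$. Take the orthogonal sum of four blocks.

- The *signal block* has dimension one, with $A=\rho^2$, $B=0$ and $w^*=(18\rho)^{-1/2}$.
- The *noise block* has dimension $\rho$, with $A=\rho I$, $B=0$ and $w^*=0$.
- There is a two-dimensional *link* for each $(h,\ell)\in\{(\rho^2,\rho^{3/2}),(\rho^{3/2},\rho)\}$. With $s=\rho/(2\ell)$, it has $A=uu^\top$ and $B=u'u'^\top$, where
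$$u=\begin{pmatrix}\sqrt{h(1-s)}\\ \sqrt{\ell s}\end{pmatrix},\qquad u'=\begin{pmatrix}-\sqrt{hs}\\ \sqrt{\ell(1-s)}\end{pmatrix},\qquad w^*=\frac13\begin{pmatrix}-u_2/u_1\\ 1\end{pmatrix}.$$

On each link, $K=\operatorname{diag}(h,\ell)$ and $Aw^*=0$. Overall, $\operatorname{tr}A\le4\rho^2\le n$, $\operatorname{tr}B\le3\rho^{3/2}\le M$ and $\|w^*\|^2\le1/2$. The group's labels depend on one feature, and the outside data have rank two.

**Example 2 (Commuting covariances)** Let $\rho=\lfloor\min\{\sqrt{n/2},M^{1/4}\}\rfloor$ and $d=1+\rho^3$. Take
$$A=\operatorname{diag}(\rho,1/\rho,\dots,1/\rho),\qquad B=\rho I-A,\qquad w^*=e_1.$$
Then $\operatorname{tr}A\le2\rho^2\le n$ and $\operatorname{tr}B\le\rho^4\le M$.

**Example 3 (A hidden group)** Let $k=\min\{n,M\}$ and $D=\lceil2\sqrt k\rceil$, and use the basis $e_0,\dots,e_D$. With probability $2k/N$, a point is *active* and equals
$$x=(ze_0+e_j)/\sqrt2,$$
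where $z\in\{\pm1\}$ and $j\in\{1,\dots,D\}$ are independent and uniform. Otherwise $x=0$.

For $\sigma\in\{\pm1\}^D$ and $\tau\in\{\pm1\}$, let $w^*=D^{-1/2}\sum_j\sigma_je_j$. The group consists of the active points with $z\sigma_j=\tau$, together with the point $0$ if $n>M$. Its mass is $p$.

**Example 4 (A slab in a box)** Let $D=\lceil\sqrt N\rceil$ and $p\le1/16$. Take $(z_0,z)$ uniform on $[-1,1]\times[-1,1]^D$, and set
$$x=(z_0,\ z/\sqrt D)/\sqrt2,\qquad w^*=(0,w),\qquad \tfrac14\le\|w\|\le\tfrac34.$$
Write $\theta=\langle w,z\rangle$, so that $\langle w^*,x\rangle=\theta/\sqrt{2D}$. For $\tau\in\{\pm1\}$, the group is
$$\{|\theta|\le1,\ |z_0-\tau\theta/2|\le\delta\},\qquad \delta=p/\Pr(|\theta|\le1).$$
Chebyshev's inequality gives $\Pr(|\theta|\le1)\ge2/3$. Hence $p\le\delta\le3p/2$, and the group has mass $p$. This population satisfies the fourth moment condition of [1] with $\alpha=3$.

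## 6 Discussion and conclusion

In the worst case, no group excess risk bound for pooled SGD can come within less than order $\min\{n^{1/2},M^{2/3}\}$ of the group's stand-alone benchmark. For minority groups, the same limit applies to every learner without group labels.

The hard instances depend on $n$ and $M$, and we make no claim about typical data. Three questions remain. Can the logarithms in Theorems 2 and 3 be removed? Can a polynomial-time learner match the last bound of Theorem 2? Finally, the fourth moment constant of Example 3 grows with the sample size. What is the blind price when both that constant and $p$ are fixed?

# A Proofs of the main results

## A.1 Bias-variance decomposition

We parametrize the stepsize by $\nu=1/\gamma\ge1$ and write $A+\nu$ for $A+\nu I$. The first lemma uses the martingale decomposition of [12].

**Lemma 1** Run SGD on $T\ge2$ samples with covariance $H$, and put $K=TH$. There is a polynomial $\phi$ such that $\mathbb E\bar w_T-w^*=-\phi(K)w^*$ and
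$$\frac{\nu}{a+\nu}\le\phi(a)\le\min\Big\{1,\frac\nu a\Big\}\le\frac{2\nu}{a+\nu}\qquad(0\le a\le T).$$
Moreover,
$$\tfrac18K(K+\nu)^{-2}\preceq\operatorname{Cov}(\bar w_T)\preceq12K(K+\nu)^{-2}.$$

**Proof** The error $\eta_t=w_t-w^*$ satisfies $\eta_t=(I-\gamma x_tx_t^\top)\eta_{t-1}+\gamma\xi_tx_t$. Given the features, its mean has norm at most $1$. Its conditional covariance is at most $\gamma I$ by induction, because
$$\gamma(I-\gamma xx^\top)^2+\gamma^2xx^\top\preceq\gamma I.$$
Hence $\mathbb E\eta_t\eta_t^\top\preceq2I$.

Now write $\eta_t=(I-\gamma H)\eta_{t-1}+\gamma\zeta_t$, where $\zeta_t=\xi_tx_t-(x_tx_t^\top-H)\eta_{t-1}$. The $\zeta_t$ are martingale differences, and
$$H\preceq\mathbb E\zeta_t\zeta_t^\top\preceq H+\mathbb E\big[\langle x_t,\eta_{t-1}\rangle^2x_tx_t^\top\big]\preceq3H.$$
With $\psi_k(a)=\gamma\sum_{j=0}^{k-1}(1-\gamma a/T)^j$ and $\phi=\nu\psi_T/T$, summing the recursion gives
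$$\bar w_T-w^*=-\phi(K)w^*+\frac1T\sum_{t=1}^{T-1}\psi_{T-t}(K)\zeta_t.$$
For $z\in[0,1]$, we have $kz/(1+kz)\le1-(1-z)^k\le\min\{1,kz\}$. Thus, for $k\le T$,
$$\frac{k}{a+\nu}\le\psi_k(a)\le T\min\{1/\nu,1/a\}.$$
The claims follow, using $\sum_{k<T}k^2\ge T^3/8$. ∎

Define
$$\|v\|_*=\|\nu A^{1/2}(A+\nu)^{-1}v\|,\qquad b(\nu)=\|w^*\|_*^2,\qquad V(\nu)=\operatorname{tr}\big(A^2(A+\nu)^{-2}\big).$$
The seminorm $\|\cdot\|_*$ depends on $\nu$. It satisfies $\|v\|_*\le\|v\|_A$ and $\|v\|_*^2\le\nu\|v\|^2/4$. For $t\ge1$,
$$b(t\nu)\le t^2b(\nu),\qquad V(t\nu)\le V(\nu)\le t^2V(t\nu).\tag{1}$$
Lemma 1, applied to the group's own data, gives
$$n\mathcal E_m^{\rm alone}+1\asymp R:=1+\inf_{\nu\ge1}\{b(\nu)+V(\nu)\}.\tag{2}$$
Therefore $\operatorname{ratio}(f)\asymp n\mathcal E_m(f)/R$. For the upper bounds, fix $\nu_0\ge1$ with $b(\nu_0)+V(\nu_0)\le R$.

For pooled SGD, we have $n\mathcal E_m=\text{bias}+\text{var}$, where
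$$\text{bias}=\|\phi(K)w^*\|_A^2,\qquad \text{var}\le12\operatorname{tr}\big(AK(K+\nu)^{-2}\big).$$

## A.2 Bounding the bias and variance errors

**Lemma 2** Pooled SGD satisfies
$$\text{bias}\le\min\Big\{\nu,\ 18b(\nu)+\frac{M^2}{\nu}\Big\},\qquad \text{var}\le\min\Big\{\frac{3n}{\nu},\ 24V(\nu)+\frac{24M}{\nu}\Big\}.$$

**Proof** The first bias bound follows from $A\preceq K$ and $a\phi(a)^2\le\nu$.

For the second, put $w'=\nu(A+\nu)^{-1}w^*$ and $u=A^{1/2}w'$. Then $\|w'\|\le1$, $\|u\|^2=b(\nu)$ and $w^*=w'+A^{1/2}u/\nu$. The polynomial $\chi(a)=(1-\phi(a))/a$ satisfies $0\le\chi(a)\le1/(a+\nu)$. Expanding $\phi(K)w'=w'-\chi(K)(A+B)w'$ gives
$$A^{1/2}\phi(K)w^*=\nu^{-1}A^{1/2}\phi(K)A^{1/2}u+u-A^{1/2}\chi(K)A^{1/2}u-A^{1/2}\chi(K)Bw'.$$
Since $A\preceq K$,
$$\|A^{1/2}\phi(K)A^{1/2}\|\le\nu,\qquad\|A^{1/2}\chi(K)A^{1/2}\|\le1,\qquad\|A^{1/2}\chi(K)\|^2\le\frac1{4\nu}.$$
As $\|B\|\le M$, we get $\sqrt{\text{bias}}\le3\sqrt{b(\nu)}+M/(2\sqrt\nu)$.

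The first variance bound follows from $K(K+\nu)^{-2}\preceq I/(4\nu)$. For the second, let $F(K)=K(K+\nu)^{-1}$, so that $\text{var}\le12\|F(K)\|_F^2$. The matrix
$$F(K)-F(A)=\nu\big[(A+\nu)^{-1}-(K+\nu)^{-1}\big]=\nu(A+\nu)^{-1}B(K+\nu)^{-1}$$
lies between $0$ and $I$ and has trace at most $M/\nu$. Its squared Frobenius norm is therefore at most $M/\nu$. Since $\|F(A)\|_F^2=V(\nu)$, the bound follows. ∎

**Proof of the upper bounds in Theorem 1** Taking $\nu=\sqrt n$ gives
$$n\mathcal E_m\le4\sqrt n.\tag{3}$$
Next put $\rho=M^{2/3}$, and use Lemma 2 and (1) in two cases.

- If $\nu_0\le M$, take $\nu=\rho$. Then $\text{bias}\le\rho$, $M/\nu\le\rho$, and $V(\nu)\le\max\{1,\nu_0^2/\rho^2\}R\le\rho R$.
- If $\nu_0>M$, take $\nu=\nu_0\sqrt\rho$. Then $b(\nu)\le\rho R$, $M^2/\nu\le\rho$, $V(\nu)\le R$, and $M/\nu\le1$.

In both cases $n\mathcal E_m\lesssim\rho R$.

Now suppose that $A$ and $B$ commute, with eigenvalues $a_i$ and $\beta_i$ in a common eigenbasis. Put $\rho=M^{1/4}$ and $\nu=\max\{\rho,\nu_0\sqrt\rho\}$. Since $\phi(a_i+\beta_i)\le2\nu/(a_i+\nu)$,
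$$\text{bias}\le\min\{\nu,4b(\nu)\}\le4\rho R.$$
At most $4R$ indices have $a_i\ge\nu_0$, and each contributes at most $1$ to $\operatorname{tr}(AK(K+\nu)^{-2})$. The other indices satisfy $\sum a_i^2\le4\nu_0^2R$. By Cauchy–Schwarz, they contribute at most
$$\sum\frac{a_i^2}{\nu^2}+\sum\frac{a_i}{\nu}\,\frac{\beta_i}{\beta_i+\nu}\le\frac{4R}{\rho}+\sqrt{\frac{4R}{\rho}\cdot\frac M\nu}\le6\rho R.$$
Again $n\mathcal E_m\lesssim\rho R$. ∎

## A.3 Lower bounds for gradient methods

We use the classical polynomial description of gradient methods on quadratics, together with a variance bound.

**Lemma 3** If $K$ is invertible, then every one-pass gradient method has an associated polynomial $\phi$ such that
$$n\mathcal E_m(\hat w)\ge\|\phi(K)w^*\|_A^2+\operatorname{tr}\big(AK^{-1}(I-\phi(K))^2\big).$$

**Proof** Unrolling the recursion gives $\hat w=\sum_tP_tx_ty_t$. Each $P_t$ is a deterministic linear combination of products $x_{s_k}x_{s_k}^\top\cdots x_{s_1}x_{s_1}^\top$ with $t<s_1<\dots<s_k$, including the empty product. Thus $P_t$ is independent of $x_t$ and of all label noise, and $\mathbb EP_t=q_t(H)$ for a polynomial $q_t$.

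With $q=\sum_tq_t$, we have $\mathbb E\hat w=q(H)Hw^*$. Define $\phi$ by $\phi(Na)=1-aq(a)$. Conditioning on the features and applying Jensen's inequality gives
$$n\mathcal E_m(\hat w)\ge\|\phi(K)w^*\|_A^2+\sum_t\mathbb E\|P_tx_t\|_A^2.$$
By Jensen's inequality given $x_t$, and then $\sum_tq_t^2\ge q^2/N$, the last sum is at least
$$\sum_t\operatorname{tr}\big(Aq_t(H)^2H\big)\ge\frac1N\operatorname{tr}\big(Aq(H)^2H\big)=\operatorname{tr}\big(AK^{-1}(I-\phi(K))^2\big).\qquad∎$$

**Proof of the lower bounds in Theorem 1** In Example 1, take $\nu=\rho^{3/2}$. Only the signal block contributes to $b$, so $b(\nu)\le1/18$. Also $V(\nu)\le3+\rho\cdot\rho^2/\nu^2=4$. Hence $R\le6$.

Apply Lemma 3, keeping the bias of the signal block and the links, and the variance of the noise block:
$$n\mathcal E_m\ge\frac{\rho}{18}\Big[\phi(\rho^2)^2+\big(\phi(\rho^{3/2})-\phi(\rho^2)\big)^2+\big(\phi(\rho)-\phi(\rho^{3/2})\big)^2\Big]+\rho\big(1-\phi(\rho)\big)^2.$$
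The four numbers being squared sum to $1$. Therefore $n\mathcal E_m\ge\rho/72$ for every $\phi$.

In Example 2, $\nu=\sqrt\rho$ gives $b(\nu)\le1$ and $V(\nu)\le2$, so $R\le4$. Lemma 3 gives
$$n\mathcal E_m\ge\rho\,\phi(\rho)^2+\rho\,(1-\phi(\rho))^2\ge\rho/2.$$
Since $\mathrm{Price}_{\rm grad}\le\mathrm{Price}_{\rm SGD}$, Theorem 1 follows. ∎

## A.4 The lower bound for blind learners

**Proof of the lower bound in Theorem 2** In Example 3, let $u=\tau e_0+w^*/\sqrt D$. Let $\Pi$ project onto the orthogonal complement of $e_0$ and $w^*$. A direct computation gives
$$A=\frac k2\,uu^\top+\frac{k}{2D}\,\Pi.$$
The matrix $B$ has the same form with $-\tau$ in place of $\tau$. Thus the population's feature distribution and both eigenspectra are the same for all $(\sigma,\tau)$.

The top eigenvalue of $A$ is at least $k/2$. Also $\Pi w^*=0$ and $\|w^*\|_A^2=k/(2D)$. At $\nu=k^{3/4}$,
$$b(\nu)\le\frac{k}{2D}\cdot\frac{4\nu^2}{k^2}\le1,\qquad V(\nu)\le1+\frac{k^2}{4D\nu^2}\le2.$$
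Hence $R\le4$ for every $(\sigma,\tau)$.

Draw $\sigma$ and $\tau$ uniformly. The training data do not depend on $\tau$, and each active point belongs to the group for exactly one value of $\tau$. So the average of $n\mathcal E_m$ is at least $k$ times the average squared error at a random active point.

At an active point with index $j$, the learner must estimate $\sigma_j/\sqrt{2D}$. We use Assouad's argument. The two laws of the training data obtained by flipping $\sigma_j$ have KL divergence
$$N\cdot\frac{2k}{ND}\cdot\frac1D\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Since $\frac12[(f-a)^2+(f+a)^2]\ge a^2$, the average squared error is at least $1/(4D)$. Some $(\sigma,\tau)$ therefore has
$$n\mathcal E_m\ge\frac{k}{4D}\ge\frac{\sqrt k}{12}.\qquad∎$$

## A.5 A nearly optimal blind learner

The stepsize in (3) depends only on $n$, so $\mathrm{Price}_{\rm blind}\lesssim\sqrt n$. To finish Theorem 2, we construct a learner with
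$$n\mathcal E_m\lesssim R\log^2N+\sqrt{M\log N}.\tag{4}$$
We may assume that $N$ exceeds any fixed constant, since otherwise the zero predictor suffices.

The construction uses pseudo-labels from a lightly regularized pilot, as in [13], and penalized model selection, as in [14]. The pilot reduces the noise at each point, which makes it cheap to treat outside points as exceptions.

**The learner** Put $N_1=\lfloor N/2\rfloor$, $T=N-N_1+1$ and $\lambda=\sqrt{M\log N}+30\log N$. To predict at $x$:

1. Compute $K_1=\sum_{i\le N_1}x_ix_i^\top$ and $\tilde w=(K_1+\lambda)^{-1}\sum_{i\le N_1}y_ix_i$.
2. Let $X$ have as rows the remaining training features and $x$, in uniformly random order. Put $Y=X\tilde w\in\mathbb R^T$.
3. For $S\subseteq\{1,\dots,N_1\}$ and $O\subseteq\{1,\dots,T\}$, define
$$U_{S,O}=\operatorname{span}\big(\{Xx_i:i\in S\}\cup\{e_t:t\in O\}\big),\qquad \operatorname{pen}(S,O)=1200\Big(|S|+\frac{|O|}{\lambda}\Big)\log N.$$
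4. Let $\hat\mu$ minimize $\|Y-z\|^2+\operatorname{pen}(S,O)$ over $S$, $O$ and $z\in U_{S,O}$. Output the entry of $\hat\mu$ corresponding to $x$, clipped to $[-1,1]$.

We first show that whatever SGD learns well on the group can be represented by a few training points. The proof combines Maurey's sampling argument with a variant of leverage score sampling [15].

**Lemma 4** There are a random set $S\subseteq\{1,\dots,N_1\}$ and a vector $v\in\operatorname{span}\{x_i:i\in S\}$, jointly independent of $X$, such that
$$\mathbb E|S|\lesssim R\log N,\qquad \mathbb E\|w^*-v\|_A^2\lesssim R+\log N.$$

**Proof** This construction is used only in the analysis, so it may use $w^*$ and the hidden group labels. Among the first $N_1$ samples, take $J=\lceil\log_2N\rceil$ disjoint blocks of size $h=\lfloor N_1/J\rfloor$. Put $\omega=N/h\lesssim\log N$ and $\nu=\max\{\nu_0,4\omega\}$. Then $V(\nu)\le R$ and $b(\nu)\le\max\{R,\omega\}$.

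Independently keep each group point $x_i$ in these blocks with probability
$$\pi_i=16\omega\|x_i\|_*^2/\nu^2\le4\omega/\nu\le1.$$
Let $S$ be the set of kept indices. Each block contributes $16V(\nu)$ indices in expectation, which proves the first claim.

Let $A_j=\omega\sum x_ix_i^\top/\pi_i$, summed over the kept points of block $j$. Group points lie almost surely in the range of $A$, so $\pi_i=0$ only when $x_i=0$. Hence $\mathbb EA_j=A$. By independence, for every fixed $z$,
$$\mathbb E\|(A_j-A)z\|_*^2\le\omega^2hp\,\mathbb E_{\mathcal D_m}\Big[\langle x,z\rangle^2\frac{\nu^2}{16\omega}\Big]=\frac{\nu^2}{16}\|z\|_A^2.$$

Let $P$ project onto the eigenspaces of $A$ with eigenvalue at least $\nu$, and put $Q=A^\dagger P$. Then $\nu^2\|Qr\|_A^2\le4\|Pr\|_*^2$ for every $r$. Define $r_0=w^*$ and
$$r_j=r_{j-1}-A_jQr_{j-1}=(I-P)r_{j-1}-(A_j-A)Qr_{j-1}.$$
Given $r_{j-1}$, the last term is centered, and its expected squared seminorm is at most $\frac14\|Pr_{j-1}\|_*^2$. Since $P$ is also an orthogonal projection for $\|\cdot\|_*$, induction gives
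$$\mathbb E\|Pr_j\|_*^2\le4^{-j}b(\nu),\qquad \mathbb E\|r_j\|_*^2\le b(\nu).$$
Finally, $\|r\|_A^2\le4\|(I-P)r\|_*^2+(1+n)^2\|Pr\|_*^2$. Thus $\mathbb E\|r_J\|_A^2\le5b(\nu)$, and $v=w^*-r_J$ has the required properties. ∎

Next we control the noise. A union bound over all sets $O$ would cost $|O|\log N$, which is too large by a factor $\lambda$. The following argument avoids it.

**Lemma 5** Fix the features. Let $Z\in\mathbb R^T$ be centered Gaussian, with covariance at most $6I$ and coordinate variances at most $1/\lambda$. With probability at least $1-4N^{-2}$,
$$\langle Z,z\rangle^2\le\tfrac14\operatorname{pen}(S,O)\|z\|^2\qquad\text{for all }S,\ O\text{ and }z\in U_{S,O}.$$

**Proof** Write $z=u+o$, with $u\in U_{S,\varnothing}$ and $o$ supported on $O$. Obtain $u'$ from $u$ by zeroing its $|O|$ largest entries in absolute value, breaking ties by index. Then
$$\|u'\|\le\|u_{O^c}\|\le\|z\|.$$
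Also, $z-u'$ has at most $2|O|$ nonzero entries and norm at most $2\|z\|$.

Suppose $|S|=j\ge1$. The ordering of the $|u_t|$ is determined by which of the at most $4T^2$ linear forms $\pm u_s\pm u_t$ are positive. On a space of dimension at most $j$, Sauer's lemma allows at most $(4T^2+1)^j$ such patterns. Counting also the choices of $S$ and $|O|$, the vector $u'$ lies in one of at most
$$N^j(T+1)(4T^2+1)^j\le N^{6j}$$
fixed subspaces of dimension at most $j$.

By Gaussian concentration, the projection of $Z$ onto one such subspace has norm at most $\sqrt6(\sqrt j+\sqrt{2t})$ with probability at least $1-e^{-t}$. Take $t=8j\log N$ and sum over subspaces and $j$. Outside an event of probability $2N^{-2}$,
$$\langle Z,u'\rangle^2\le150\,|S|\log N\cdot\|z\|^2.$$
This is trivially true if $S=\varnothing$. Outside another event of probability $2N^{-2}$, we have $\|Z\|_\infty^2\le6\log N/\lambda$, and so
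$$\langle Z,z-u'\rangle^2\le48\,\frac{|O|}{\lambda}\log N\cdot\|z\|^2.$$
Combining these bounds proves the lemma. ∎

**Proof of (4)** Draw the test point from $\mathcal D$, so that the rows of $X$ are IID.

We use the intrinsic matrix Bernstein inequality [16, Theorem 7.3.1]. If $G_i$ are independent, centered and symmetric, with $\|G_i\|\le L$ and $\sum\mathbb EG_i^2\preceq W$, then for $t\ge\|W\|^{1/2}+L/3$,
$$\Pr\Big(\Big\|\sum G_i\Big\|\ge t\Big)\le\frac{8\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Lt/3}\Big).$$
For a sample of size $k\in\{N_1,T\}$, apply this with
$$G_i=(kH+\lambda)^{-1/2}(x_ix_i^\top-H)(kH+\lambda)^{-1/2},\qquad L=1/\lambda,\qquad t=1/2.$$
Take $\lambda W$ to be $kH(kH+\lambda)^{-1}$ with one top eigenvalue raised to $1$. The failure probability is at most $8(k+1)e^{-\lambda/10}$. Since $T\le2N_1$, with probability at least $1-CN^{-2}$,
$$X^\top X\preceq\tfrac32(TH+\lambda)\preceq3(N_1H+\lambda)\preceq6(K_1+\lambda).\tag{5}$$

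Write $Y=\mu+\beta+Z$, where $\mu=Xw^*$ and $\beta=-\lambda X(K_1+\lambda)^{-1}w^*$. Given the features, $Z$ is centered Gaussian with covariance at most $X(K_1+\lambda)^{-1}X^\top$. On the event (5), we have $\|\beta\|^2\le6\lambda$, and Lemma 5 applies to $Z$.

Take $S$ and $v$ from Lemma 4, and let $O$ index the rows of $X$ drawn from $\mathcal D_{\rm rest}$. Let $z^*\in U_{S,O}$ equal $\mu$ on $O$ and $Xv$ elsewhere. Since $T\le N$,
$$\mathbb E|O|\le M,\qquad \mathbb E\|\mu-z^*\|^2\le\mathbb E\|w^*-v\|_A^2\lesssim R+\log N.$$
Let $(\hat S,\hat O)$ be the selected model, and put $\Delta=\hat\mu-z^*$. By optimality,
$$\|\Delta\|^2\le2\langle\mu+\beta-z^*,\Delta\rangle+2\langle Z,\Delta\rangle+\operatorname{pen}(S,O)-\operatorname{pen}(\hat S,\hat O).$$
Since $\Delta\in U_{S\cup\hat S,\,O\cup\hat O}$, Lemma 5 gives
$$2\langle Z,\Delta\rangle\le\tfrac14\|\Delta\|^2+\operatorname{pen}(S,O)+\operatorname{pen}(\hat S,\hat O).$$
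Therefore $\|\Delta\|^2\le8\|\mu+\beta-z^*\|^2+4\operatorname{pen}(S,O)$.

Clipping does not increase the error, and it limits the total squared error to $4T$ on the exceptional events. The expected total squared error over the $T$ rows is thus at most
$$C\Big(R\log^2N+\lambda+\frac{M\log N}{\lambda}\Big)\lesssim R\log^2N+\sqrt{M\log N}.$$
The test point's position is uniform and independent of $(X,\tilde w)$. So this expected total equals $T$ times the population excess risk. Finally, $n\mathcal E_m$ is at most $N$ times the population excess risk, and $N\le2T$. This proves (4) and Theorem 2. ∎

## A.6 Log-concave populations

**Proof of the upper bound in Theorem 3** A centered log-concave real variable $U$ of variance one has density at most $1$ and satisfies $\Pr(|U|>t)\le e^{1-t}$ [17, Lemmas 5.5 and 5.7]. Apply this to each normalized linear function of $x$.

Since $\mathcal D_m\le\mathcal D/p$, the group gives probability at most $1/2$ to $|U|\le p/4$, and at most $e^{1-t}/p$ to $|U|>t$. Hence
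$$\kappa_1K\preceq A\preceq\kappa_2K,\qquad \kappa_1=p^3/32,\qquad\kappa_2=\min\{1,Cp\log^2(e/p)\}.$$
Work on the range of $K$, and let $b_K,V_K$ denote $b,V$ with $K$ in place of $A$. Put $\nu=\nu_0/\sqrt{\kappa_1\kappa_2}$. Minimizing in each eigendirection shows that
$$b(\nu_0)\le\min_v\big\{\|w^*-v\|_A^2+\nu_0^2\|v\|_{A^{-1}}^2\big\}\le2b(\nu_0).$$
Comparing with the same formula for $K$ and $\nu$ gives $b_K(\nu)\le2R/\kappa_1$.

By monotonicity of eigenvalues, $V_K(\nu_0/\kappa_1)\le V(\nu_0)\le R$. Then (1) gives $V_K(\nu)\le\kappa_2R/\kappa_1$. By Lemma 1,
$$n\mathcal E_m\le12\kappa_2\big(b_K(\nu)+V_K(\nu)\big)\le36\,\frac{\kappa_2}{\kappa_1}R\lesssim p^{-2}\log^2(e/p)\,R.\qquad∎$$

**Proof of the lower bound in Theorem 3** We use Example 4. It suffices to show that $R\lesssim np^2/D$, while the learners in question have $n\mathcal E_m\gtrsim n/D$.

*The group alone.* On the group, $z$ has its population law conditioned on $|\theta|\le1$. Also, $z_0-\tau\theta/2$ is uniform on $[-\delta,\delta]$ and independent of $z$. Since $\mathbb E\theta^4\le3(\mathbb E\theta^2)^2$,
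$$\mathbb E_{\mathcal D_m}\theta^2\ge\mathbb E\theta^2-\mathbb E\theta^4\ge\tfrac13\|w\|^2(1-\|w\|^2)\ge c.$$
So the top eigenvalue of $A$ satisfies $a_1\ge e_0^\top Ae_0\ge cn$. The block $A_z$ of $A$ on the last $D$ coordinates is at most $\frac{n}{4D}I$. By interlacing, all other eigenvalues of $A$ are at most $n/(4D)$.

Put $v=2\tau e_0/\sqrt D$ and $\nu=\sqrt{nD}$. Using $n\le D^2$, we obtain
$$\|w^*-v\|_A^2\le\frac{2n\delta^2}{D},\qquad \|v\|_*^2\le\frac4D\max\Big\{\frac{\nu^2}{a_1},\frac n{4D}\Big\}\le C,\qquad V(\nu)\le2.$$
Thus $R\lesssim1+np^2/D$. The condition $N\ge p^{-6}$ gives $np^2/D\ge1/2$, so $R\lesssim np^2/D$.

*Gradient methods.* The matrix $K$ is diagonal and equals $aI$ on the last $D$ coordinates, where $a=N/(6D)$. On the group, $\Pr(|z_j|\le1/3)\le1/2$ for $j\ge1$, so $\operatorname{tr}A_z\gtrsim n$. Also $\|w^*\|_A^2\gtrsim n/D$. Lemma 3 gives
$$n\mathcal E_m\gtrsim\frac nD\,\phi(a)^2+\frac{nD}{N}\,(1-\phi(a))^2\gtrsim\frac nD.$$

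*Blind learners.* We may clip predictions to $|f|\le1/\sqrt{2D}$, since this cannot increase the error on the group. Draw $w\sim\mathcal N(0,I/(4D))$, a uniform sign $\tau$, and an independent test point $x$ from the population. Define
$$\Lambda=\big(f(x)-\theta/\sqrt{2D}\big)^2\,\mathbf 1\{|\theta|\le1,\ |z_0-\tau\theta/2|\le p\}\le2/D.$$
The posterior covariance of $w$ is $\Gamma=(4D+\sum_tz^{(t)}z^{(t)\top}/(2D))^{-1}$, where $z^{(t)}$ is the vector $z$ of the $t$-th training point. We have $\Gamma\preceq I/(4D)$, and operator convexity of the inverse gives $\mathbb E\Gamma\succeq I/(5D)$.

Given the data and $x$, the variable $\theta$ is Gaussian, with some mean $\bar\theta$ and variance $s^2=z^\top\Gamma z$. These satisfy
$$s^2\le\tfrac14,\qquad \mathbb Es^2\ge\tfrac1{15},\qquad \mathbb E\bar\theta^2=\tfrac1{12}-\mathbb Es^2\le\tfrac1{60}.$$
So with probability at least $1/10$, both $s^2\ge1/30$ and $|\bar\theta|\le1$. On this event, the conditional density of $\theta$ is at least $c$ throughout $[-1,1]$.

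Independently, $z_0\in[1/8,1/4]$ with probability $1/16$. The indicator in $\Lambda$ then selects an interval of values of $\theta$ of length $4p$ inside $\tau\cdot[1/8,5/8]$. The sign $\tau$ is independent of the data, $x$ and $w$, so $\tau f(x)\le0$ with conditional probability at least $1/2$. In that case the squared error on the interval is at least $1/(128D)$. Hence $\mathbb E\Lambda\ge cp/D$.

By Chebyshev's inequality, $\|w\|\notin[1/4,3/4]$ has probability at most $C/D\le Cp^3$. For $p\le p_0$, this event contributes at most $cp/(2D)$ to $\mathbb E\Lambda$. Since $\delta\ge p$, some admissible $(w,\tau)$ therefore satisfies
$$n\mathcal E_m\ge N\,\mathbb E[\Lambda\mid w,\tau]\gtrsim n/D.$$
This completes the proof of Theorem 3. ∎
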